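# ON MEAN VALUE THEOREMS FOR QUASICONVEX FUNCTIONS WITH APPLICATIONS TO MINTY OPTIMALITY CONDITIONS ON NON-OPEN CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The minima of a lower semicontinuous quasiconvex function on an open convex subset of a Banach space are known to be the solutions of a Minty variational inequality. We remove the openness assumption. For subdifferentials obeying an exact Fermat rule, such as that of Clarke and Rockafellar, a Minty solution is a minimum whenever the function is continuous and quasiconvex and the set is convex. The converse holds for the usual subdifferentials if all local minima of the function are global. Lower semicontinuous functions are covered under a qualification condition, together with pseudoconvexity or continuity along feasible segments. For the Fréchet subdifferential, Minty solutions and minima coincide for all locally Lipschitz quasiconvex functions and all convex sets if and only if the space is Asplund. Examples in the plane show that this last result extends neither to all continuous quasiconvex functions nor to the proximal subdifferential.

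*Key words and phrases:* Quasiconvex, Pseudoconvex, Pseudomonotone multifunction, Mean value theorem, Minty variational inequality, Fréchet subdifferential, Asplund space.

*2020 Mathematics Subject Classification.* 90C26, 26B25, 49J52, 46B22.

## 1. INTRODUCTION

In generalized convex programming one would like to recognize the minima of a function $f$ on a convex set $C$ from the subgradients of $f$ at the points of $C$. Hassouni and Jaddar [11, Theorem 4.2] proved that, if $f$ is quasiconvex and lower semicontinuous and $C$ is open, these minima are the solutions of a Minty variational inequality. Lassonde [12, Theorem 2.1] later described the solutions for every lower semicontinuous function, again on an open set. Openness is used because the approximate mean value theorem [2, 19] yields subgradients near a segment and not on it. It excludes, for instance, every linear equality constraint.

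For other convex sets, the results known to us replace subgradients by Dini derivatives [7, 12], or assume that $f$ is convex, or apply Lebourg's theorem to the Clarke subdifferential of a locally Lipschitz function [5]. A statement for radially continuous pseudoconvex functions is given in [11, Theorem 4.4]. Its proof takes for granted that the subdifferential is nonempty along a segment, and Example 4.8 below shows that it is false as stated.

We extend Theorem 4.2 of [11] to convex sets which may have no interior, testing the inequality at feasible points only.

- For an exact subdifferential (Definition 2.2) on any Banach space, Minty solutions are minima for every continuous quasiconvex function and every convex set. Theorem 4.1 also gives conditions for the converse and for lower semicontinuous functions. Corollary 4.2 contains the theorem of [11] as the open case.
- For the Fréchet subdifferential on an Asplund space, Minty solutions and minima coincide on every convex set if $f$ is quasiconvex and either locally Lipschitz or continuous and pseudoconvex. This fails in every non-Asplund space (Theorem 4.5).

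The second result rests on Theorem 3.4. It shows that a continuous quasiconvex function on an Asplund space has Fréchet subgradients at almost all non-minimal points of *every* segment. Almost everywhere differentiability theorems such as [15] do not give this, since their exceptional sets may contain whole lines.

Section 2 collects definitions and auxiliary facts. Section 3 contains the mean value theorems and a version, relative to a convex set, of the characterization of pseudoconvexity in [11, Theorem 3.7]. The optimality conditions, and the examples which delimit them, are in Section 4.

## 2. PRELIMINARIES

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. We write $B(x,r)$ for an open ball and $d_K$ for the distance to a set $K$. Functions take values in $\mathbb R\cup\{+\infty\}$, and continuity at a point includes finiteness there. We abbreviate lower semicontinuous to l.s.c., and $x_n\to_f x$ means that $x_n\to x$ and $f(x_n)\to f(x)$. Unless a set is named, local and global minima are taken on $X$.

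A function $f$ is quasiconvex if all the sets $S_f(\lambda)=\{x;\ f(x)\le\lambda\}$ are convex. In that case
$$u\in[a,z]\ \text{ and }\ f(a)<f(u)\quad\Longrightarrow\quad f(u)\le f(z).\tag{2.1}$$

**Definition 2.1.** [11]. A *subdifferential* assigns a set $\partial f(x)\subset X^*$ to each l.s.c. function $f$ and each $x\in X$, in such a way that:

- **(P1)** for convex $f$ it is the subdifferential of convex analysis;
- **(P2)** $0\in\partial f(x)$ at every local minimum $x\in\operatorname{dom}f$;
- **(P3)** $\partial f(x)=\partial g(x)$ if $f$ and $g$ differ by a constant near $x$;
- **(P4)** $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$.

**Definition 2.2.** In the two conditions below, $f$ ranges over the l.s.c. functions, $g$ over the convex Lipschitz functions, and $x$ over $\operatorname{dom}f$.

**i)** [14]. The space $X$ is *$\partial$-reliable* if, whenever $x$ is a minimum of $f+g$ and $\varepsilon>0$, there are $u,v\in B(x,\varepsilon)$ with $|f(u)-f(x)|<\varepsilon$ and $0\in\partial f(u)+\partial g(v)+\varepsilon B_{X^*}$.

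**ii)** An operator $\partial$, not necessarily satisfying (P1)–(P4), is *exact* on $X$ if, whenever $x$ is a local minimum of $f+g$, there is $x^*\in\partial f(x)$ such that $-x^*$ is a subgradient of the convex function $g$ at $x$.

Exactness is the Separation Principle of [12]. The Clarke–Rockafellar subdifferential $\partial^{CR}$ and the Ioffe subdifferential are exact on every Banach space (see [12, Section 2]).

We also use three specific subdifferentials at a point $x\in\operatorname{dom}f$. The *Fréchet* subdifferential $\partial^Ff(x)$ is the set of $x^*$ such that
$$f(x+w)\ge f(x)+\langle x^*,w\rangle-o(\|w\|).$$
The *proximal* subdifferential $\partial^Pf(x)$ is defined in the same way with $O(\|w\|^2)$ in place of $o(\|w\|)$. Hilbert spaces are $\partial^P$-reliable [6]. Penot's subdifferential $\partial^\dagger f(x)$ is the set of $x^*$ such that, for all $v\in X$,
$$\langle x^*,v\rangle\le f^\dagger(x,v):=\limsup_{t\downarrow0,\ y\to x,\ y\in\operatorname{dom}f}\frac{f(y+t(v+x-y))-f(y)}{t}.$$
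It contains $\partial^Pf(x)$, $\partial^Ff(x)$ and $\partial^{CR}f(x)$.

Given a subdifferential $\partial$, let $\bar\partial f(x)$ be the set of weak\* cluster points of bounded sequences $x_n^*\in\partial f(x_n)$ with $x_n\to_fx$. The next two lemmas are essentially known (compare [1, 8, 12, 14]).

**Lemma 2.3.** *If $X$ is $\partial$-reliable, then $\bar\partial$ is exact on $X$.*

*Proof.* Let $x$ be a local minimum of $f+g$. Setting $f=+\infty$ outside a small closed ball around $x$ makes the minimum global. By (P3), this does not change $\partial f$ near $x$. Reliability gives $u_n\to_fx$, $v_n\to x$, $u_n^*\in\partial f(u_n)$ and $v_n^*\in\partial g(v_n)$ with $\|u_n^*+v_n^*\|\to0$. The bounded sequence $(v_n^*)$ has a weak\* cluster point $v^*\in\partial g(x)$, and $-v^*\in\bar\partial f(x)$. □

We call $f$ *pseudoconvex on $C$* for $\partial$ if, for $x,y\in C$ and $x^*\in\partial f(x)$,
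$$\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ f(x)\le f(y).$$
We call $\partial f$ *pseudomonotone on $C$* if, for $x,y\in C$, $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$,
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle>0.$$
When no set is named, $C=X$.

**Lemma 2.4.** *Let $f$ be l.s.c. and quasiconvex. Let $x^*\in\partial^\dagger f(x)$, or let $x^*\in\bar\partial f(x)$ where $\partial f\subset\partial^\dagger f$. If $\langle x^*,y-x\rangle>0$, then:*

**i)** *$x$ lies in the closure of $\{f<f(y)\}$, and hence $f(x)\le f(y)$;*

**ii)** *if $f(y)\le f(x)$, then $y$ is a local minimum of $f$ which is not global.*

*Moreover, a continuous quasiconvex function $f$ with $0\notin\partial^\dagger f(x)$ for all $x$ is pseudoconvex for $\partial^\dagger$.*

*Proof.* If $x^*\in\partial^\dagger f(x)$, there are $u_n\to x$ and $t_n\downarrow0$ with $f(u_n+t_n(y-u_n))>f(u_n)$. Quasiconvexity forces $f(u_n)<f(y)$, which gives i). If $x^*\in\bar\partial f(x)$, the defining sequences satisfy $\langle x_n^*,y-x_n\rangle>0$ for infinitely many $n$, and i) follows from the first case.

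For ii), apply i) to the points $y'$ near $y$ to get $f(y')\ge f(x)\ge f(y)$. The set $\{f<f(y)\}$ is nonempty by i).

For the last assertion, let $x^*\in\partial^\dagger f(x)$ and $\langle x^*,y-x\rangle\ge0$. Choose $e$ with $\langle x^*,e\rangle>0$. Then i) gives $f(x)\le f(y+se)$ for $s>0$, and we let $s\to0$. □

The following condition will take the place of openness.

**Definition 2.5.** Let $C$ be convex. The pair $(f,C)$ is *qualified at level $\lambda$* if there is a closed bounded convex set $D\subset C$ with
$$0\in\operatorname{int}\,(S_f(\lambda)-D).$$
Condition **(Q)** holds if $(f,C)$ is qualified at every level $\lambda>\inf_Cf$.

**Lemma 2.6.** *Let $f$ be l.s.c. and quasiconvex, and let $C$ be convex. Then (Q) holds in each of the following cases:*

**i)** *$C$ is open;*

**ii)** *$f$ is continuous at every point of $C$;*

**iii)** *$C$ is closed and $S_f(\lambda)-C$ is absorbing for every $\lambda>\inf_Cf$.*

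*Proof.* Take $y\in C$ with $f(y)<\lambda$. In case i), let $D$ be a small closed ball around $y$. In case ii), let $D=\{y\}$.

In case iii), we use the Robinson–Ursescu theorem [16]. It states that if a multifunction $F$ between Banach spaces has closed convex graph and absorbing range, and $0\in F(y)$, then $0\in\operatorname{int}F(y+B_X)$. Apply it to $F(c)=S_f(\lambda)-c$ for $c\in C$, with $F(c)=\emptyset$ elsewhere, and take $D=C\cap(y+B_X)$. □

In case iii), neither $C$ nor the level sets need have interior points.

Finally, we recall three facts on Asplund spaces (see [3, Chapter 5] and [9, Section I.5]).

- **(A1)** If $X$ is Asplund, then $X^*$ has the Radon–Nikodým property. Thus every Lipschitz map from an interval into $X^*$ is differentiable in norm almost everywhere.
- **(A2)** If $Z$ is not Asplund, there are $\eta>0$ and a nonempty set $A\subset B_{Z^*}$ all of whose nonempty relatively weak\* open subsets have diameter greater than $3\eta$.
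- **(A3)** If $Z$ is Asplund, so is $\mathbb R\times Z$.

## 3. MEAN VALUE THEOREMS AND GENERALIZED MONOTONE MULTIFUNCTIONS

### 3.1. Quasiconvex Functions and Exact Subdifferentials.

Clarke's exact penalization by a distance function [5] requires a Lipschitz objective. We show that quasiconvexity and qualification can replace this requirement. The convex combination in the proof is the device behind Robinson's error bound [16].

**Lemma 3.1.** *Let $\partial$ be exact on $X$, let $f$ be l.s.c. and quasiconvex, and let $K$ be a closed convex set such that $(f,K)$ is qualified at level $\mu$. Let $g$ be convex and Lipschitz. If $x\in K$ is a local minimum of $f+g$ on $K$ and $\mu<f(x)<\infty$, then there is $x^*\in\partial f(x)$ with*
$$\langle x^*,u-x\rangle\ge g(x)-g(u)\qquad\text{for all }u\in K.\tag{3.1}$$

*Proof.* Choose $r>0$ and a bounded set $D\subset K$ with $rB_X\subset S_f(\mu)-D$. Put $R=r+1+\sup_{d\in D}\|d-x\|$, and let $L$ be a Lipschitz constant of $g$.

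Let $u\notin K$ be so close to $x$ that $\|u-x\|\le1$ and $f(u)>\mu$. Take $c\in K$ with $\delta:=\|u-c\|\le2d_K(u)$, and write
$$\frac r\delta(c-u)=s-d,\qquad s\in S_f(\mu),\quad d\in D.$$
With $\theta=\delta/(\delta+r)$ we have
$$u':=(1-\theta)u+\theta s=(1-\theta)c+\theta d.$$
The second expression shows that $u'\in K$. The first gives
$$f(u')\le f(u),\qquad\|u'-u\|=\theta\|s-u\|\le\frac{2R}{r}\,d_K(u).$$
In particular $u'\to x$ as $u\to x$. So for $u$ close enough to $x$,
$$f(x)+g(x)\le f(u')+g(u')\le f(u)+g(u)+k\,d_K(u),\qquad k=2LR/r.$$
The outer inequality also holds for $u\in K$ near $x$. Hence $x$ is a local minimum of $f+(g+kd_K)$ on $X$.

Exactness gives $x^*\in\partial f(x)$ such that $-x^*$ is a subgradient of $g+kd_K$ at $x$. Since $d_K$ vanishes on $K$, (3.1) follows. □

Combining this lemma with the usual proof of the approximate mean value theorem [2, 19], we can keep the mean value point inside a prescribed convex set.

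**Theorem 3.2.** *Let $\partial$ be exact on $X$, let $f$ be l.s.c. and quasiconvex, and let $K$ be closed and convex. Let $a,b\in K$ satisfy $f(a)<f(b)<\infty$. Suppose that either $[a,b]\subset\operatorname{int}K$, or $(f,K)$ is qualified at some level $\mu<\min_{[a,b]}f$. Then for $0<\alpha<(f(b)-f(a))/\|b-a\|$ there are $x\in K\setminus\{b\}$ and $x^*\in\partial f(x)$ with*
$$\langle x^*,b-x\rangle\ge\alpha\|b-x\|.$$

*Proof.* In the first case, fix any $\mu<\min_{[a,b]}f$. By compactness there is $\rho>0$ such that $f>\mu$ on $U=\{d_{[a,b]}\le\rho\}$. In the first case we also arrange that $U\subset K$.

Choose $\beta>\alpha$ with $f(a)+\beta\|b-a\|<f(b)$, and $m>0$ with $\mu+m\rho\ge f(b)$. The function
$$G=f+\beta\|\cdot-b\|+m\,d_{[a,b]}$$
is l.s.c. and bounded below on the closed set $K\cap U$. By Ekeland's principle [10], there is $x\in K\cap U$ which satisfies $G(x)\le G(a)$ and minimizes $G+(\beta-\alpha)\|\cdot-x\|$ on $K\cap U$.

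Since $G(x)\le G(a)<f(b)=G(b)$, we have $x\ne b$. Since $\mu+m\,d_{[a,b]}(x)<G(x)<f(b)$, we have $d_{[a,b]}(x)<\rho$. Thus $x$ is a local minimum on $K$ of $f+g$, where
$$g=\beta\|\cdot-b\|+m\,d_{[a,b]}+(\beta-\alpha)\|\cdot-x\|.$$
We obtain $x^*\in\partial f(x)$ satisfying (3.1), directly from exactness in the first case and from Lemma 3.1 in the second. It remains to take $u=b$ and to note that $g(x)-g(b)\ge\alpha\|b-x\|$. □

**Corollary 3.3.** *Let $\partial$ be exact on $X$, and let $f$ be l.s.c., quasiconvex, and continuous at each point of $[a,b]$. If $0<\gamma<f(b)-f(a)$, there are $c\in[a,b[$ and $c^*\in\partial f(c)$ with $\langle c^*,b-a\rangle\ge\gamma$.*

*Proof.* Choose $a'\in\,]a,b[$ and $\mu$ with $f(a)<\mu<f(a')<f(b)-\gamma$. By (2.1), $f\ge f(a')$ on $[a',b]$. For $K=[a,b]$, the pair $(f,K)$ is qualified at level $\mu$ with $D=\{a\}$. Apply Theorem 3.2 to $a'$ and $b$ with $\alpha=\gamma/\|b-a\|$. □

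For $\partial^{CR}$, this corollary can also be approached through Rockafellar's calculus of directionally Lipschitzian functions [17].

### 3.2. Quasiconvex Functions and the Fréchet Subdifferential.

The Fréchet subdifferential is not exact, so another argument is needed. We integrate the normals to the level sets along the segment, and then differentiate the integral in norm.

**Theorem 3.4.** *Let $X$ be Asplund and let $f$ be quasiconvex. Suppose that $f\le\mu$ on $B(a,r)$, and let $b\in\operatorname{dom}f$. Put*
$$v=b-a,\qquad x_t=a+tv,\qquad\varphi(t)=f(x_t),\qquad J=\{t\in\,]0,1[\,;\ \varphi(t)>\mu\}.$$
*Then for almost every $t\in J$ the derivative $\varphi'(t)$ exists, and there is $q\in X^*$ with*
$$\langle q,v\rangle=1\qquad\text{and}\qquad\varphi'(t)\,q\in\partial^Ff(x_t).$$

*Proof.* We may assume that $J\neq\emptyset$. By (2.1), $J$ is an interval with interior $]t_1,1[$, on which $\varphi$ is finite and nondecreasing.

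For $t\in J$, the convex set $\{f<\varphi(t)\}$ contains $B(a,r)$ and does not contain $x_t$. So there is $p(t)\in X^*\setminus\{0\}$ such that $\langle p(t),u-x_t\rangle\le0$ for all $u$ in this set. Letting $u$ run over $B(a,r)$ gives $r\|p(t)\|\le t\langle p(t),v\rangle$. After normalization,
$$\langle p(t),v\rangle=1,\qquad\|p(t)\|\le1/r,$$
and
$$\langle p(t),u-x_t\rangle>0\ \Longrightarrow\ f(u)\ge\varphi(t).\tag{3.2}$$

The map $p$ need not be measurable, so we integrate it as follows. Divide $]t_1,1[$ into $n$ equal intervals. Let $p_n$ be the step function equal on each of them to the value of $p$ at its midpoint. Let $P(t)$ be the weak\* limit of $\int_{t_1}^tp_n$ along a fixed free ultrafilter on $\mathbb N$.

The map $P$ is $(1/r)$-Lipschitz, and $\langle P(t),v\rangle=t-t_1$. If $I\subset\,]t_1,1[$ is an open interval, $s<s'$ belong to $I$, and $w\in X$, then
$$\langle P(s')-P(s),w\rangle\le(s'-s)\sup_{\tau\in I}\langle p(\tau),w\rangle.\tag{3.3}$$
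Indeed, for large $n$ all the values of $p_n$ on $[s,s']$ belong to $p(I)$.

By (A1) and Lebesgue's theorem, both $P$ and $\varphi$ are differentiable at almost every $t\in\,]t_1,1[$. Fix such a $t$ and put $q=P'(t)$. Then $\langle q,v\rangle=1$ and $\|q\|\le1/r$.

Fix $\varepsilon\in\,]0,1[$. For small $w\ne0$, put
$$h=\|w\|,\qquad\sigma=t+\langle q,w\rangle,\qquad I=\,]\sigma-4\varepsilon h,\ \sigma-\varepsilon h[.$$
All points of $I$ lie within $(4+1/r)h$ of $t$. Hence, as $h\to0$,
$$\|P(\sigma-2\varepsilon h)-P(\sigma-3\varepsilon h)-\varepsilon h\,q\|=o(h).$$
By (3.3), $\sup_{\tau\in I}\langle p(\tau),w\rangle\ge\langle q,w\rangle-o(h)$. So for $h$ small enough there is $\tau\in I$ with $\langle p(\tau),w\rangle>\langle q,w\rangle-\varepsilon h$. For this $\tau$,
$$\langle p(\tau),x_t+w-x_\tau\rangle=\langle p(\tau),w\rangle+t-\tau>\sigma-\varepsilon h-\tau>0.$$
Now (3.2) and the monotonicity of $\varphi$ give
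$$f(x_t+w)\ge\varphi(\tau)\ge\varphi(\sigma-4\varepsilon h)=f(x_t)+\varphi'(t)\langle q,w\rangle-4\varepsilon\varphi'(t)h+o(h).$$
As $\varepsilon$ is arbitrary, $\varphi'(t)q\in\partial^Ff(x_t)$. □

**Corollary 3.5.** *Let $X$ be Asplund, and let $f$ be quasiconvex, continuous at $a$, and absolutely continuous on $[a,b]$. If $f(a)<f(b)$, there are $c\in\,]a,b[$ and $c^*\in\partial^Ff(c)$ with*
$$\langle c^*,b-a\rangle\ge f(b)-f(a).$$

*Proof.* The set $\{t\in\,]0,1[\,;\ \varphi(t)>f(a)\}$ is an interval $]t_1,1[$ with $\varphi(t_1)=f(a)$. Applying Theorem 3.4 with $\mu=f(a)+1/k$ for all $k\geq 1$, we see that its conclusion holds almost everywhere on this interval. Since $\int_{t_1}^1\varphi'=f(b)-f(a)$, we have $\varphi'\ge f(b)-f(a)$ on a subset of positive measure. □

To show that the Asplund property is necessary, we construct functions whose level sets have rapidly oscillating normals along a line.

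Let $Z$ be a Banach space, give $\mathbb R\times Z$ the norm $|t|+\|z\|$, and let $p:\mathbb R\to B_{Z^*}$ be any map. Put $\ell_\mu(t,z)=t+\langle p(\mu),z\rangle$ and
$$f_p(x)=\sup_{\mu\in\mathbb R}\Big(\ell_\mu(x)-\tfrac12|\ell_\mu(x)-\mu|\Big).$$
We say that $p$ has a *gap $\eta$ at $t_0$ at scale $\delta$* if there are intervals $I_0,I_1\subset[t_0-2\delta,t_0+2\delta]$ of length $\delta$ and a unit vector $z\in Z$ such that
$$\sup_{\mu\in I_0}\langle p(\mu),z\rangle+\eta\le\inf_{\mu\in I_1}\langle p(\mu),z\rangle.$$

**Lemma 3.6.** *The function $f_p$ is Lipschitz, quasiconvex and pseudoconvex for $\partial^\dagger$, and $f_p(t,0)=t$. Suppose that $p$ has gaps $\eta_n$ at $t_0$ at scales $\delta_n\to0$.*

**i)** *If $\inf_n\eta_n>0$, then $\partial^Ff_p(t_0,0)=\emptyset$.*

**ii)** *If $\eta_n/\delta_n\to\infty$, then $\partial^Pf_p(t_0,0)=\emptyset$.*

*Proof.* Each term of the supremum is at most $t+\|z\|$, and is an increasing function of $\ell_\mu$ with slopes $3/2$ and $1/2$. Therefore $f_p$ is finite, $(3/2)$-Lipschitz and quasiconvex. Clearly $f_p(t,0)=t$.

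We also have $f_p(t+s,z)\ge f_p(t,z)+s/2$ for $s\ge0$. Thus $f_p^\dagger(x,(-1,0))\le-1/2$ for all $x$, so $0\notin\partial^\dagger f_p(x)$. Pseudoconvexity follows from Lemma 2.4.

If $|\mu-t|>5\|z\|$, the term of index $\mu$ is at most $t+\|z\|-2\|z\|\le t+\langle p(t),z\rangle$. Hence
$$f_p(t,z)\le t+\sup\{\langle p(\mu),z\rangle;\ |\mu-t|\le5\|z\|\}.\tag{3.4}$$

A Fréchet subgradient at $(t_0,0)$ must have the form $(1,q)$. Put $\omega(t,z)=f_p(t,z)-t-\langle q,z\rangle$. Consider a gap $\eta$ at scale $\delta$, and let $m_0,m_1$ be the midpoints of $I_0,I_1$. The points
$$y_0=(m_0,\ \delta z/12),\qquad y_1=(m_1,\ -\delta z/12)$$
lie within $3\delta$ of $(t_0,0)$. By (3.4),
$$\omega(y_0)+\omega(y_1)\le\frac\delta{12}\Big(\sup_{I_0}\langle p,z\rangle-\inf_{I_1}\langle p,z\rangle\Big)\le-\frac{\eta\delta}{12}.$$
The left side is at least $-o(\delta)$ for a Fréchet subgradient, and at least $-O(\delta^2)$ for a proximal one. Both assertions follow. □

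**Proposition 3.7.** *If $X$ is not Asplund, there are a line in $X$ and a Lipschitz quasiconvex function $f$, pseudoconvex for $\partial^\dagger$, such that on this line $f$ is affine and nonconstant and $\partial^Ff$ is everywhere empty.*

*Proof.* Up to an equivalent norm, $X=\mathbb R\times Z$, and $Z$ is not Asplund by (A3). Take $A$ and $\eta$ from (A2). We use a dyadic splitting in the manner of Stegall [18].

To each half-open dyadic interval $I\subset[0,1[$ we attach a nonempty relatively weak\* open set $U_I\subset A$, starting with $U_{[0,1[}=A$. Given $U_I$, choose $q_0,q_1\in U_I$ and a unit vector $z_I$ with $\langle q_1-q_0,z_I\rangle>3\eta$. For the two halves $I_0,I_1$ of $I$, put
$$U_{I_0}=\{q\in U_I;\ \langle q-q_0,z_I\rangle<\eta\},\qquad U_{I_1}=\{q\in U_I;\ \langle q_1-q,z_I\rangle<\eta\}.$$

For $\mu\in[0,1[$, weak\* compactness lets us choose $p(\mu)$ in the weak\* closure of every $U_I$ with $\mu\in I$. Extend $p$ with period $1$. Then $p$ has the gap $\eta$ at every point and at every scale $2^{-n}$, $n\ge1$. Lemma 3.6 applies to $f_p$ and the line $\mathbb R\times\{0\}$. □

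The Asplund property is already known to be necessary for the Fréchet characterization of quasiconvexity (see [4]). The counterexamples there fail to be quasiconvex, whereas the function above is quasiconvex and pseudoconvex.

### 3.3. Pseudoconvexity and Pseudomonotonicity on a Convex Set.

The equivalence of these two properties on the whole space, for radially continuous functions, is treated in [1, 8, 14] and [11, Theorem 3.7]. For a function known to be quasiconvex, it can now be localized to any convex set.

**Theorem 3.8.** *Let $f$ be l.s.c., quasiconvex, and continuous at each point of a convex set $C$. Assume that $\partial$ is exact on $X$, or that $X$ is Asplund, $\partial=\partial^F$ and $f$ is locally Lipschitz. Consider the assertions:*

**i)** *$f$ is pseudoconvex on $C$;*

**ii)** *$\partial f$ is pseudomonotone on $C$.*

*Then ii) implies i). Conversely, i) implies ii) if $\partial f\subset\partial^\dagger f$ and all local minima of $f$ are global.*

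*Proof.* Assume ii), and let $x,y\in C$ satisfy $f(y)<f(x)$. Corollary 3.3 or 3.5 gives $c\in[y,x[$ and $c^*\in\partial f(c)$ with $\langle c^*,x-c\rangle>0$. Then every $x^*\in\partial f(x)$ satisfies $\langle x^*,x-c\rangle>0$, that is, $\langle x^*,y-x\rangle<0$. This proves i).

Assume i), and suppose that $\langle x^*,y-x\rangle>0$ and $\langle y^*,x-y\rangle\ge0$, where $x,y\in C$, $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$. Then $f(y)\le f(x)$. By Lemma 2.4, $y$ is a local minimum which is not global, contrary to the assumption. □

## 4. OPTIMALITY CONDITIONS AND VARIATIONAL INEQUALITIES

### 4.1. Quasiconvex Programming.

Let $C\subset X$ be convex and let $\bar x\in C\cap\operatorname{dom}f$. We compare the problem
$$\text{minimize }f(x)\text{ subject to }x\in C\tag{4.1}$$
with the Minty variational inequality for a multifunction $\Gamma$:
$$\langle x^*,x-\bar x\rangle\ge0\qquad\text{for all }x\in C,\ x^*\in\Gamma(x).\tag{M}$$

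**Theorem 4.1.** *Let $\partial$ be exact on $X$, let $f$ be l.s.c. and quasiconvex, and let $C$ be convex. Assume (Q) and one of the following conditions:*

**(a)** *$C$ is open;*

**(b)** *the restriction of $f$ to each segment of $C\cap\operatorname{dom}f$ is continuous;*

**(c)** *$f$ is pseudoconvex on $C$.*

*If $\bar x$ solves (M) for $\partial f$, then $\bar x$ solves (4.1). The converse holds if $\partial f\subset\partial^\dagger f$ and either $C$ is open or all local minima of $f$ are global.*

*If $f$ is continuous at each point of $C$, then (Q) and (b) hold automatically, whatever the convex set $C$.*

*Proof.* Suppose that $f(y)<f(\bar x)$ for some $y\in C$. It suffices to find a closed convex set $K\subset C$ and a point $a\in K$ such that Theorem 3.2 applies with $b=\bar x$. That theorem then gives $x\in C$ and $x^*\in\partial f(x)$ with $\langle x^*,\bar x-x\rangle>0$, so that (M) fails.

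In case (a), take $a=y$ and $K=\{d_{[y,\bar x]}\le\rho\}$ with $\rho$ small.

In the other cases, fix $\mu$ with $f(y)<\mu<f(\bar x)$, and let $D$ be given by (Q) at level $\mu$. Let $K\subset C$ be the convex hull of $D\cup[y,\bar x]$. It is closed, because $D$ is closed, bounded and convex and the segment is compact. The pair $(f,K)$ is qualified at level $\mu$.

In case (b), choose $a\in\,]y,\bar x[$ with $\mu<f(a)<f(\bar x)$. By (2.1), $f\ge f(a)>\mu$ on $[a,\bar x]$, as required.

In case (c), $\bar x$ is not a local minimum of $f$ on $K$. Otherwise Lemma 3.1 with $g=0$ would give $x^*\in\partial f(\bar x)$ with $\langle x^*,y-\bar x\rangle\ge0$, and pseudoconvexity would give $f(\bar x)\le f(y)$. Take a ball around $\bar x$ on which $f>\mu$. It contains a point $a\in K$ with $f(a)<f(\bar x)$, and Theorem 3.2 applies again.

Conversely, let $\bar x$ solve (4.1), and suppose that $\langle x^*,\bar x-x\rangle>0$ for some $x\in C$ and $x^*\in\partial f(x)$. By Lemma 2.4 ii), $\bar x$ is a local minimum which is not global. By Lemma 2.4 i), $x$ is a limit of points at which $f<f(\bar x)$. These points lie outside $C$, so $C$ is not open. Thus both alternatives in the statement fail.

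The last assertion follows from Lemma 2.6. □

For a subdifferential which is only reliable, it is enough to pass to limiting subgradients at the boundary points of $C$.

**Corollary 4.2.** *Let $X$ be $\partial$-reliable, and let $f$ be l.s.c. and quasiconvex with $\partial f\subset\partial^\dagger f$. Assume (Q), and either (a) or (b). Put $\Gamma=\partial f$ on $\operatorname{int}C$ and $\Gamma=\bar\partial f$ on $C\setminus\operatorname{int}C$. If $\bar x$ solves (M) for $\Gamma$, then it solves (4.1). The converse holds if $C$ is open or all local minima of $f$ are global.*

*Proof.* Passing to the limit at interior points shows that (M) for $\Gamma$ implies (M) for $\bar\partial f$. Now apply Lemma 2.3 and Theorem 4.1. The proof of the converse used only Lemma 2.4, which covers $\bar\partial f$. □

When $C$ is open, (Q) holds and $\Gamma=\partial f$, so we recover [11, Theorem 4.2].

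**Remark 4.3.** The hypotheses of Theorem 4.1 cannot simply be dropped, even for $\partial=\partial^{CR}$.

**i)** Let $f(t,z)=t-\sqrt z$ for $z\ge0$, and $f=+\infty$ otherwise. This convex function satisfies (b) and (c) on $C=[0,1]\times\{0\}$, but has no subgradient there. So (Q) is needed.

**ii)** Let $f(t,z)=\frac1\pi\arctan(z^{1/3})$ for $t\le0$, and $f=1$ for $t>0$. On $C=[-1,1]\times\{0\}$, condition (Q) holds with $D=\{(-1,0)\}$. For $t\le0$, the Clarke–Rockafellar derivative at $(t,0)$ in the direction $(-1,-1)$ is $-\infty$, so $\partial f(t,0)=\emptyset$. For $t>0$, $\partial f(t,0)=\{0\}$. Thus $(1,0)$ solves (M) and is not optimal. So (Q) alone is not enough.

**iii)** For $f(t)=\min\{t,0\}$ and $C=[0,1]$, the minimum $\bar x=1$ violates (M), since $1\in\partial f(0)$. So the converse needs an assumption.

For the Fréchet subdifferential, the converse needs no assumption on local minima.

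**Theorem 4.4.** *Let $X$ be Asplund, and let $f$ be l.s.c., quasiconvex, and continuous at each point of a convex set $C$. Assume one of the following conditions:*

**(a)** *$f$ is absolutely continuous on each segment of $C$;*

**(b)** *every $x\in C$ with $0\in\partial^Ff(x)$ solves (4.1).*

*Then $\bar x$ solves (4.1) if and only if it solves (M) for $\partial^Ff$.*

*Proof.* Let $\bar x$ solve (4.1), and let $x\in C$. Then $f\le f(x)$ on $[x,\bar x]$, so $\langle x^*,\bar x-x\rangle\le0$ for all $x^*\in\partial^Ff(x)$.

Conversely, let $\bar x$ solve (M), and suppose that $f(y)<f(\bar x)$ for some $y\in C$. In case (a), Corollary 3.5 on $[y,\bar x]$ contradicts (M).

In case (b), apply Theorem 3.4 with $a=y$, $b=\bar x$ and $f(y)<\mu<f(\bar x)$. The interval $J$ has positive length, so the conclusion of that theorem holds at some $t\in J$. By (M),
$$0\ge\langle\varphi'(t)q,\bar x-x_t\rangle=(1-t)\varphi'(t).$$
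Hence $\varphi'(t)=0$ and $0\in\partial^Ff(x_t)$. This contradicts (b), since $f(x_t)>f(y)$. □

**Theorem 4.5.** *For a Banach space $X$, the following assertions are equivalent.*

**i)** *$X$ is Asplund.*

**ii)** *For every locally Lipschitz quasiconvex function $f$ and every convex set $C$, the solutions of (4.1) are the solutions of (M) for $\partial^Ff$.*

**iii)** *The same holds for every convex set $C$ and every continuous quasiconvex function $f$ which is pseudoconvex for $\partial^F$.*

**iv)** *Every continuous quasiconvex function $f$ has a Fréchet subgradient at some point of $]a,b[$ whenever $f(a)<f(b)$.*

*Proof.* Assertion i) implies ii) and iii) by Theorem 4.4, and iv) by Theorem 3.4.

If $X$ is not Asplund, take the function of Proposition 3.7, and let $C$ be a nondegenerate segment of the line. Then $\partial^Ff$ is empty on $C$. Every point of $C$ solves (M), but only one solves (4.1). So ii), iii) and iv) all fail. □

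Even in the plane, ii) does not extend to all continuous quasiconvex functions.

**Example 4.6.** Let $\kappa$ be the Cantor function, extended by constants to $\mathbb R$. Let $e_1,e_2,\dots$ be the points of the Cantor set whose ternary expansion with digits $0,2$ has finitely many digits $2$.

Put $\tau_n=2^{-4^n}$. Choose $\psi:\mathbb R\to[-1,1]$, continuous away from $0$, with $\psi=(-1)^n$ on $[\tau_n^3,\tau_n]$ for all $n\ge1$. Define
$$p(\mu)=\sum_{j\ge1}2^{-j}\psi(\mu-e_j),\qquad h(t,z)=\sup_{\mu\in\mathbb R}\min\{\mu,\ 2t+2p(\mu)z-\mu\},\qquad f=\kappa\circ h.$$
As in Lemma 3.6, $h$ is Lipschitz and quasiconvex, and $h(t,0)=t$. So $f$ is continuous and quasiconvex, and $f(t,0)=\kappa(t)$.

We claim that every $(\alpha,\beta)\in\partial^Ff(t_0,0)$ has $\alpha=0$. Then every point of $C=[0,1]\times\{0\}$ solves (M), although $f$ is not constant on $C$.

Note that $\alpha\in\partial^F\kappa(t_0)$. If $t_0$ is outside the Cantor set, this gives $\alpha=0$.

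Let $t_0$ be in the Cantor set. If its $n$-th digit is $2$, truncating the expansion before this digit gives a point $t'<t_0$ with
$$t_0-t'\le3^{1-n},\qquad\kappa(t_0)-\kappa(t')\ge2^{-n}.$$
Since $\partial^F\kappa(t_0)\neq\emptyset$, this can happen for only finitely many $n$. So $t_0=e_j$ for some $j$.

The sum of the terms of $p$ with index different from $j$ is continuous at $t_0$. Call its value there $c$. As $n\to\infty$ with fixed parity, $p$ tends uniformly on $[t_0+\tau_n^3,t_0+\tau_n]$ to $m=c\pm2^{-j}$, the sign depending on the parity.

Let $s+mz<0$ and $|s|+|z|\le1/2$, and consider the point $(t_0+\tau_ns,\tau_nz)$ for large $n$ of that parity. We bound the terms defining $h$ at this point.

- If $\mu\le t_0+\tau_n^3$, the first entry of the minimum is at most $t_0+\tau_n^3$.
- If $t_0+\tau_n^3\le\mu\le t_0+\tau_n$, then $s+p(\mu)z<0$, so the second entry is at most $t_0$.
- If $\mu\ge t_0+\tau_n$, the second entry is at most $2t_0+\tau_n-\mu\le t_0$.

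Since $\kappa$ is Hölder continuous of order $\log2/\log3>1/2$, we obtain
$$f(t_0+\tau_ns,\tau_nz)-f(t_0,0)\le\kappa(t_0+\tau_n^3)-\kappa(t_0)=o(\tau_n).$$
Thus $\alpha s+\beta z\le0$ whenever $s+mz<0$, which forces $\beta=\alpha m$. This holds for two different values of $m$, so $\alpha=0$.

### 4.2. Pseudoconvex Programming.

We can now give a corrected form of [11, Theorem 4.4].

**Corollary 4.7.** *Let $f$ be continuous, quasiconvex, and pseudoconvex for a subdifferential $\partial$ with $\partial f\subset\partial^\dagger f$. Assume that $\partial$ is exact on $X$, or that $X$ is Asplund and $\partial^Ff\subset\partial f$. Then, for every convex set $C$, a point $\bar x\in C$ solves (4.1) if and only if it solves (M) for $\partial f$.*

*Proof.* By (P2) and pseudoconvexity, all local minima of $f$ are global. So Lemma 2.4 ii) shows that solutions of (4.1) solve (M). The reverse implication follows from Theorem 4.1 in the first case, and from Theorem 4.4 (b) in the second. □

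Reliability alone is not enough for this conclusion.

**Example 4.8.** Take $Z=\mathbb R$ in Lemma 3.6, and
$$p(\mu)=\sum_{n\ge1}4^{-n}\big(\lfloor16^n\mu\rfloor\bmod2\big).$$
Given $t_0$ and $\delta=16^{-n}$, consider the interval $[2k\delta,(2k+2)\delta[$, $k\in\mathbb Z$, which contains $t_0$. The terms of index less than $n$ are constant on it. The $n$-th term is $0$ on its left half and $4^{-n}$ on its right half. The remaining terms have their sum in $[0,4^{-n}/3]$.

So $p$ has the gap $\frac23\sqrt\delta$ at $t_0$ at scale $\delta$. By Lemma 3.6, $f_p$ is Lipschitz, quasiconvex and pseudoconvex, and $\partial^Pf_p$ is empty on $C=[0,1]\times\{0\}$. The point $(1,0)$ therefore solves (M), although it maximizes the nonconstant function $f_p$ on $C$. Since $\mathbb R^2$ is $\partial^P$-reliable and $\partial^P\subset\partial^\dagger$, all the hypotheses of [11, Theorem 4.4] are satisfied.

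Our last example shows that, for general l.s.c. quasiconvex functions, no other condition on the subdifferential could replace (M). It is similar in spirit to Mas-Colell's distinct convex preferences with the same demand [13].

**Example 4.9.** On $\mathbb R^2$, put $w=z+t^2$ and
$$g(t,z)=t+\operatorname{sgn}(w)\sqrt{|w|},\qquad f=g+\mathbf 1_{\{w>0\}}.$$
Then $g$ is continuous and $f$ is l.s.c. Their level sets are
$$S_g(\lambda)=\{z\le-t^2+(\lambda-t)_+^2-(t-\lambda)_+^2\},$$
$$S_f(\lambda)=\{z\le-t^2+(\lambda-1-t)_+^2-(t-\lambda)_+^2\}.$$
Both right-hand sides are concave in $t$, so $f$ and $g$ are quasiconvex.

Let $x$ lie on the parabola $w=0$, and let $v=(0,-1)$. For $y$ near $x$ and small $\tau>0$, the step from $y$ to $y+\tau(v+x-y)$ lowers $w$ by at least $\tau/2$. The slope of $\operatorname{sgn}(w)\sqrt{|w|}$ tends to infinity as $w\to0$, and the indicator does not increase along this step. Hence $f^\dagger(x,v)=g^\dagger(x,v)=-\infty$.

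Off the parabola, $f-g$ is locally constant. Consequently $\partial f=\partial g$ on all of $\mathbb R^2$, for every subdifferential $\partial\subset\partial^\dagger$.

On $C=[-1,0]\times\{0\}$ we have $g=0$, while $f=1$ except that $f(0,0)=0$. So $(-1,0)$ minimizes $g$ on $C$ but does not minimize $f$. No condition involving only $\partial f$, $C$ and $\bar x$ can therefore characterize optimality for all l.s.c. quasiconvex functions.

The same pair shows that, when $\partial^P\subset\partial\subset\partial^\dagger$, no property of $\partial f$ characterizes pseudoconvexity in this class. Indeed, $g$ is smooth with nonzero gradient off the parabola, so it is pseudoconvex by Lemma 2.4. But $(0,1/2)\in\partial f(-1,0)$ is orthogonal to $C$ and $f(0,0)<f(-1,0)$, so $f$ is not pseudoconvex.
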